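# Limits of Frequency Domain Resampling for Gridded Data: Normal Limits and Summable Cumulants up to Order Seven Do Not Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency domain bootstraps for non-Gaussian data must estimate the variance of a spectral average. Existing consistency results assume a normal limit together with a further condition, such as summable eighth-order cumulants or asymptotic independence of distant blocks. We show that no method can do without some further condition. Fix a lattice dimension, a weight function with nonzero even part, and $p\in[1/2,1)$. Given any variance estimator that is consistent for finitely dependent fields, we construct one stationary ergodic field whose cumulants up to order seven have finite range and whose centered spectral averages are asymptotically normal along all growing rectangles. Along a subsequence of cubes, on events of probability tending to $p$, the estimator converges to a value that is too small by an amount of order $1-p$. The order seven cannot be raised, and the order $1-p$ of the shortfall cannot be increased. In particular, no resampling scheme is consistent over all such fields.

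## 1. Introduction

Inference about spatial covariance is often based on weighted averages of the periodogram. Their variances involve fourth-order cumulants, which independent resampling of periodogram ordinates misses (Dahlhaus and Janas, 1996; Ng, Yau and Chen, 2021). For time series, Meyer, Paparoditis and Kreiss (2020) recovered the missing term under conditions that include summable eighth-order cumulants. Yu, Kaiser and Nordman (2023) relaxed those conditions through subsampling.

Bera, Nordman and Bandyopadhyay (2025), henceforth BNB, developed a spatial version, the Hybrid Frequency Domain Bootstrap (HFDB). Their Assumptions 1–2 ask for summable cumulants of orders two and four and for a normal limit. Their Assumptions 3–4 ask that spectral averages and periodogram ordinates from distant blocks be asymptotically independent. BNB observe that the second pair usually accompanies the first, and they regard their conditions as close to the bare existence of a limit law. This raises the question of whether a better proof, or a better method, could remove Assumption 3.

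We show that none can. For any weight function with nonzero even part, no estimator of the limit variance is consistent for all ergodic fields satisfying Assumptions 1, 2 and 4, even when all cumulants up to order seven are summable. (Statistics are centered at their means; see Remark 1.) The failure is not confined to rare samples. An estimator that works for finitely dependent fields can be made to fall short by an amount of order $1-p$, with probability close to any $p\in[1/2,1)$, along a subsequence of sample sizes. Two simple upper bounds show that both the cumulant order and the order of the shortfall are sharp.

The obstacle to such an example is the normal limit itself. One would like the sample to come, with probability $p$, from a well-behaved field with a smaller variance. Ordinary switching between variances cannot achieve this, because a nontrivial scale mixture of normal laws is not normal. On the remaining event, normalized sums must approach the non-normal law
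$$\frac{\mathcal N(0,1)-p\,\mathcal N(0,1-\eta)}{1-p},\tag{1.1}$$
and they must do so for rectangles of all shapes over an arbitrarily long range of sizes. Our main step is to construct a stationary field with this behavior.

We end with related work. Subsampling is consistent when a limit law is combined with strong mixing (Politis and Romano, 1994; Tewes, Politis and Nordman, 2019). The impossibility results for long-run variances of Pötscher (2002), Müller (2007) and Kojevnikov and Song (2023) let the law of the data change with the sample size. Müller's is the closest, since his contaminated models retain the benchmark limit law. Here a single stationary law is fixed. Defeating an estimator in stages is a familiar device in ergodic theory (Ornstein and Weiss, 1990; Adams and Nobel, 1998), but we must also preserve a central limit theorem between stages. Altering a Gaussian process while keeping prescribed marginals is the idea behind the weak Brownian motions of Föllmer, Wu and Yor (2000). The tuplewise independent sequences of Bradley and Pruss (2009) are of the opposite kind, as they violate the central limit theorem.

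Section 2 gives the framework and Section 3 states the results. Section 4 describes the construction and Section 5 concludes. The theorems are proved in the Appendix and the technical lemmas in the Supplementary Material.

## 2. Distributions of Spectral Mean Statistics

### 2.1 Spatial process and spectral averages

Let $\{Z_s:s\in\mathbb Z^d\}$, $d\ge1$, be strictly stationary with mean zero, covariance function $\gamma$ and spectral density $f$. It is observed on $\mathcal D_n=\prod_i\{1,\dots,n_i\}$, where $n=\prod_i n_i$. Throughout, $n\to\infty$ means $\min_i n_i\to\infty$, with no restriction on the ratios of the sides.

Let $\psi:[-\pi,\pi]^d\to\mathbb R$ be bounded and Riemann integrable. With $\iota=\sqrt{-1}$, define
$$\mathcal I_n(\omega)=\frac1{(2\pi)^dn}\Big|\sum_{s\in\mathcal D_n}Z_se^{-\iota s^\top\omega}\Big|^2,\qquad \widehat M_n(\psi)=\frac{(2\pi)^d}{n}\sum_\omega\psi(\omega)\mathcal I_n(\omega),$$
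where the last sum runs over the nonzero Fourier frequencies in $(-\pi,\pi]^d$. This statistic estimates the spectral mean $M(\psi)=\int\psi f$. Put
$$H_n(\psi)=n^{1/2}\{\widehat M_n(\psi)-\mathbb E\widehat M_n(\psi)\},\qquad c(u)=(2\pi)^{-d}\int\psi(\omega)\cos(u^\top\omega)\,d\omega .$$
We call $\psi$ *nontrivial* if $c(u)\neq0$ for some $u\in\mathbb Z^d$, that is, if its even part is not almost everywhere zero. This covers autocovariances, variograms and isotropy contrasts.

### 2.2 Assumptions

The numbering follows BNB.

**Assumption 1.** $\sum_s(1+\|s\|)|\gamma(s)|<\infty$ and $\sum_{s,t,u}|\mathrm{cum}(Z_0,Z_s,Z_t,Z_u)|<\infty$.

Under Assumption 1 the limit $\sigma^2=\sigma^2(\psi)=\lim\mathrm{Var}\,H_n(\psi)$ exists (Lemma 1). It is the quantity that HFDB estimates in order to rescale the bootstrap.

**Assumption 2.** $H_n(\psi)\xrightarrow{D}\mathcal N(0,\sigma^2(\psi))$ for every $\psi$ as above.

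Call two sequences of translates $j^{(n)}+\mathcal D_n$ and $k^{(n)}+\mathcal D_n$ *distant* if $\max_i|j^{(n)}_i-k^{(n)}_i|/n_i\to\infty$.

**Assumption 3.** The versions of $H_n(\psi)$ on distant translates converge jointly to independent $\mathcal N(0,\sigma^2)$ variables.

**Assumption 4.** At Fourier frequencies tending to $\omega$ with $0<|\omega_i|<\pi$ for all $i$, the periodograms on distant translates converge jointly to independent exponential variables with mean $f(\omega)$.

Let $\mathcal C_r$ be the class of ergodic fields that satisfy Assumptions 1, 2 and 4, have all moments finite, and have absolutely summable cumulants of every order up to $r$. Let $\mathcal F$ consist of the finitely dependent white noises in $\mathcal C_7$. Members of $\mathcal F$ satisfy all four assumptions.

A field is a *factor of i.i.d.* if it is a measurable, shift-equivariant function of an i.i.d. field. Such fields are stationary and ergodic.

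**Remark 1.** BNB center $H_n$ at $M(\psi)$. On squares in $\mathbb Z^2$ with $\psi(\omega)=\cos(h^\top\omega)$, the edge effect of Guyon (1982) gives $n^{1/2}(\mathbb E\widehat M_n-M)\to-(|h_1|+|h_2|)\gamma(h)$. We center at the mean to separate this bias from variance estimation. Our examples are white noises, and for them the two versions of $H_n$ differ by $O(n^{-1/2})$ whenever $\psi$ is a trigonometric polynomial.

## 3. Limits of Variance Estimation

### 3.1 A lower bound for all estimators

An estimator $T_n$ is any measurable function of the sample, possibly randomized. Let $T_{[N]}$ and $H_{[N]}$ denote $T_n$ and $H_n(\psi)$ on the cube of side $N$.

**Theorem 3.1.** *For each $d\ge1$ there is $\eta_d>0$ with the following property. Let $\psi$ be nontrivial, let $h$ maximize $|c(\cdot)|$, let $p\in[1/2,1)$, and put*
$$\sigma_0^2=8\sum_uc(u)^2+4c(0)^2+8c(h)^2,\qquad \Delta=4\eta_d\,c(h)^2\,\frac{1-p}{p}.$$
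*Suppose that $T_{[N]}\xrightarrow{P}\sigma^2(\psi)$ for every field in $\mathcal F$. Then there are a field $Z\in\mathcal C_7$ with $\sigma^2(\psi)=\sigma_0^2$, integers $N_k\to\infty$, and events $E_k$ with $P(E_k)\to p$, such that:*

*(a) $Z$ is a white noise and a factor of i.i.d., and its joint moments up to order seven equal those of a finitely dependent field;*

*(b) conditionally on $E_k$, $T_{[N_k]}\xrightarrow{P}\sigma_0^2-\Delta$, and moreover $\sigma_0^2-\Delta$ is almost surely a limit point of $T_{[N]}$;*

*(c) conditionally on $E_k$, $H_{[N_k]}\xrightarrow{D}\mathcal N(0,\sigma_0^2)$.*

**Corollary 3.2.** *For nontrivial $\psi$, no estimator of $\sigma^2(\psi)$ is consistent for every field in $\mathcal C_7$. Likewise, no estimated distribution function $\widehat F_n$ satisfies*
$$\sup_x|\widehat F_n(x)-P(H_n(\psi)\le x)|\xrightarrow{P}0$$
*for every field in $\mathcal C_7$.*

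The corollary covers HFDB with any block size and bandwidth, including data-driven choices.

**Remark 2.** Part (c) shows that the error matters for inference, because the statistic keeps its full variance when the estimator is misled. Let $\Phi$ be the standard normal distribution function and $\alpha=2\Phi(-z)$. Along $N_k$, the interval $\widehat M_n\pm z(T_n/n)^{1/2}$ misses $\mathbb E\widehat M_n$ with probability at least $2p\,\Phi(-z\sqrt{1-\Delta/\sigma_0^2})-o(1)$. The limit of this bound exceeds $\alpha$ for all sufficiently small $\alpha$.

### 3.2 Sharpness

As in BNB, consider all translates $B\subset\mathcal D_n$ of a block of $b$ sites, whose sides $b_i$ satisfy $b_i\to\infty$ and $b_i/n_i\to0$. Let $\widehat M^B$ be the spectral average on $B$, and let $\widetilde M$ be the average of these. Let $\widehat\phi_n$ be the average of $\cos\{b^{1/2}(\widehat M^B-\widetilde M)\}$, and set
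$$T_n^\dagger=-2\log\max(\widehat\phi_n,1/n).$$

**Theorem 3.3.** *(a) Some estimator of $\sigma^2(\psi)$ is consistent for every field in $\mathcal C_8$.*

*(b) Under Assumptions 1–3, and hence on $\mathcal F$, $T_n^\dagger$ is consistent. Under Assumptions 1–2 alone, for $0<x\le\sigma^2$,*
$$\limsup_nP(T_n^\dagger\le\sigma^2-x)\le1-\tfrac14e^{-\sigma^2/2}x .$$

Part (a) is routine, and Meyer et al. (2020) give a bootstrap counterpart for time series. It shows that eight is the smallest order $r$ for which consistent estimation over $\mathcal C_r$ is possible.

By part (b), Theorem 3.1 would be false with any $\Delta>4e^{\sigma_0^2/2}(1-p)$. Since $\sigma_0^2$ does not depend on $p$, the order $1-p$ is exact. Applying Theorem 3.1 to $T_n^\dagger$ also shows that Assumption 3 does not follow from Assumptions 1, 2 and 4.

## 4. Fields with Hidden Variance Regimes

We first build a sign field $Y$ whose rectangle sums can follow any of the three laws in (1.1). We then embed $Y$ in the products $Z_sZ_{s+h}$.

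### 4.1 Wavelets adapted to rectangles

Let $\mathbb G=\mathbb R^d\times(0,\infty)^d$, with elements $g=(x,\lambda)$ and the coordinatewise group law $(x,\lambda)(x',\lambda')=(x+\lambda x',\lambda\lambda')$. Write $|\lambda|=\prod_i\lambda_i$, $\underline\lambda=\min_i\lambda_i$ and $\overline\lambda=\max_i\lambda_i$. Equip $\mathbb G$ with the measure $d\mu=\prod_i\lambda_i^{-2}dx_i\,d\lambda_i$ and with the maximum of the $d$ hyperbolic distances. Both are left-invariant.

Fix smooth functions $F_1,\dots,F_4$ on $\mathbb R$ as follows.

- $F_1\le0$ is supported in $[-2,-1]$ and $F_2\ge0$ in $[1,2]$. Both are nonzero and bounded by $1/2$ in absolute value.
- $F_3$ is supported in $[-3,-1/2]$, and $F_1(y)^2+F_3(y)^2=|y|$ on $[-2,-1]$.
- $F_4$ is supported in $[1/2,3]$, and $F_2(y)^2+F_4(y)^2=y$ on $[1,2]$.

Let $\Psi=(\Psi^1,\dots,\Psi^D)$, $D=4^d$, list the tensor products of the derivatives $F_j'$, with $\Psi^1=(F_1')^{\otimes d}$ and $\Psi^2=(F_2')^{\otimes d}$. Set
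$$\Psi_g(y)=|\lambda|^{-1/2}\Psi\Big(\frac{y-x}\lambda\Big),\qquad w_g(s)=\int_{s+(-1,0]^d}\Psi_g,\qquad a(g)=\int_{(0,1]^d}\Psi_g .$$
For a lattice rectangle $R=\mathbb Z^d\cap\prod_i(j_i,j_i+n_i]$, put $g_R=(j,(n_1,\dots,n_d))$. A change of variables gives
$$a_R(g):=|R|^{-1/2}\sum_{s\in R}w_g(s)=a(g_R^{-1}g).$$

Let $\chi=a^1a^2$ be the product of the first two coordinates of $a$, and let $\Omega=[0,1]^d\times[1/4,1/2]^d$. The key property is
$$\chi\ge0,\qquad\chi\not\equiv0,\qquad\chi(g)\ne0\ \Longrightarrow\ g\in\Omega\ \text{ and }\ \|a(g)\|=1.\tag{4.1}$$
To check it for $d=1$, put $y=-x/\lambda$ and $y'=(1-x)/\lambda$. Then $a^j=\lambda^{1/2}\{F_j(y')-F_j(y)\}$, and $y<y'$ gives $\chi=-\lambda F_1(y)F_2(y')$. If this is nonzero, then $y\in[-2,-1]$ and $y'\in[1,2]$. Hence $g\in\Omega$ and $\|a\|^2=\lambda(|y|+y')=1$. For general $d$, both $\chi$ and $\|a\|$ factor over the coordinates.

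Write $\chi_j=\int\chi^j\,d\mu$ for $j=1,2$, and
$$\Theta_g(s,t)=\tfrac12\{w^1_g(s)w^2_g(t)+w^2_g(s)w^1_g(t)\}.$$
If $\underline\lambda\ge1$, no unit cell meets the supports of both $\Psi_g^1$ and $\Psi_g^2$, so $\Theta_g(s,s)=0$.

Fix $r_0>\max(1,\operatorname{diam}\Omega)$. From a Poisson process of intensity $\mu$, keep the points that have no other point within distance $r_0$. The resulting Matérn hard-core process $\mathcal P$ has intensity $\beta\mu$, where $\beta=\exp\{-\mu(\text{ball of radius }r_0)\}$. Each set $g_R\Omega$ contains at most one point of $\mathcal P$.

### 4.2 The law of the coefficients

Put
$$K=\frac p{1-p}\ge1,\qquad \kappa=\min\Big\{\frac12,\ \frac{2^{-D/2-2}\beta}{\chi_1^{-1}+\chi_2^{-1}}\Big\},\qquad\vartheta=\frac\kappa K .$$
For $0\le\theta\le1/2$, let $\Gamma(\theta)=\min\{\theta(1-2\vartheta),\vartheta(1-2\theta)\}\in[0,\vartheta]$. With $\varphi_r$ the $\mathcal N(0,rI_D)$ density, define
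$$q=\varphi_1+\frac K\beta\int_0^{1/2}\Big\{\frac\vartheta{\chi_1}\partial_1\partial_2+\frac{\Gamma(\theta)}{4\chi_2}\partial_1^2\partial_2^2\Big\}\varphi_{1-\theta}\,d\theta .$$

This function is even and integrates to one. It is also nonnegative. Indeed, for $r=1-\theta\ge1/2$,
$$\partial_1\partial_2\varphi_r=r^{-2}z_1z_2\varphi_r\ge-2\|z\|^2\varphi_r,\qquad
\partial_1^2\partial_2^2\varphi_r=r^{-2}\Big(\frac{z_1^2}r-1\Big)\Big(\frac{z_2^2}r-1\Big)\varphi_r\ge-8\|z\|^2\varphi_r,$$
and $\varphi_r\le2^{D/2}e^{-\theta\|z\|^2/2}\varphi_1$. Since $\int_0^\infty\|z\|^2e^{-\theta\|z\|^2/2}d\theta\le2$, we obtain
$$q/\varphi_1\ge1-2^{D/2+2}\kappa\beta^{-1}(\chi_1^{-1}+\chi_2^{-1})\ge0 .$$

The characteristic function of $q$ is $e^{-\|y\|^2/2}\{1+G(y)\}$, where
$$G(y)=\frac K\beta\int_0^{1/2}\Big\{-\frac\vartheta{\chi_1}y_1y_2+\frac{\Gamma(\theta)}{4\chi_2}y_1^2y_2^2\Big\}e^{\theta\|y\|^2/2}d\theta .$$
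The covariance matrix $\Sigma$ of $q$ is therefore the identity, except that $\Sigma_{12}=\Sigma_{21}=\kappa/(2\beta\chi_1)$. By (4.1), for $v\in\mathbb R$ and $\rho=v^2/2$,
$$\beta\int G(v\,a(g))\,d\mu(g)=K\int_0^{1/2}\{-2\vartheta\rho+\Gamma(\theta)\rho^2\}e^{\theta\rho}d\theta=-K(e^{\vartheta v^2/2}-1).\tag{4.2}$$
The last step uses the identity $\int_0^{1/2}\Gamma F''=(1-2\vartheta)F(0)+2\vartheta F(1/2)-F(\vartheta)$ with $F(\theta)=e^{\theta\rho}$.

Mark the Poisson points with independent vectors $\xi_g$ of density $q$. We need bounded versions with the same covariance. Let $\Sigma_\lambda$ be the covariance matrix of $\xi_g1\{\|\xi_g\|\le|\lambda|^{1/4}\}$, and set
$$\widetilde\xi_g=\Sigma^{1/2}\Sigma_\lambda^{-1/2}\xi_g1\{\|\xi_g\|\le|\lambda|^{1/4}\}.$$
Choose $\lambda_0\ge1$ so that $\|\Sigma^{1/2}\Sigma_\lambda^{-1/2}\|\le2$ whenever $\underline\lambda\ge\lambda_0$. For such $g$, the vector $\widetilde\xi_g$ is symmetric, has covariance $\Sigma$, and satisfies $\|\widetilde\xi_g\|\le2|\lambda|^{1/4}$. The error $\mathbb E\|\widetilde\xi_g-\xi_g\|^2$ is bounded and tends to zero as $|\lambda|\to\infty$.

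### 4.3 The fields

A *regime* is a jointly measurable random function $m:\mathbb G\to\{0,1,2\}$ that vanishes when $\underline\lambda<\lambda_0$. We require it to be a shift-equivariant function of an i.i.d. field on $\mathbb Z^d$ that is independent of the marked Poisson process. Let $\mathcal M$ be the $\sigma$-field generated by that i.i.d. field. The value $0$ is neutral, the value $1$ lowers the variance, and the value $2$ compensates.

For a small $\varepsilon>0$, put $\eta=\varepsilon^2\vartheta$ and $\mathcal P_2=\{g\in\mathcal P:m(g)=2\}$. Define
$$U_s=\varepsilon\sum_{g\in\mathcal P_2}\widetilde\xi_g^{\top}w_g(s),\qquad
A_{st}=\varepsilon^2\sum_{g\in\mathcal P_2}w_g(s)^\top w_g(t)+\frac\eta{\chi_1}\int_{\{m=1\}}\Theta_g(s,t)\,d\mu .$$
By Lemma 2 in the Appendix, we can fix $\varepsilon$, depending only on $d$, so that always $|U_s|\le1/2$ and $\|A\|\le1/100$ in operator norm. Then
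$$\eta=\eta_d\,\frac{1-p}p,\qquad\text{where }\eta_d=\varepsilon^2\kappa .$$

Set $V_{ss}=1$ and $V_{st}=-\operatorname{arcsinh}(4eA_{st})$ for $s\ne t$. The off-diagonal part of $A$ has norm at most $2\|A\|$, and the operator norm is submultiplicative for entrywise products. Expanding $\operatorname{arcsinh}$ gives
$$\|V-I\|\le\sum_{j\ge1}(8e\|A\|)^j\le1/2 .$$
Let $W=V^{1/2}\zeta$, where $\zeta$ is an independent i.i.d. standard normal field. Standard normal variables with correlation $V_{st}$ satisfy $\mathbb E\sin W_s\sin W_t=e^{-1}\sinh V_{st}$. Thus
$$\tfrac14\mathbb E(\sin W_s\sin W_t\mid\mathcal M,\mathcal P)=-A_{st}\qquad(s\ne t).\tag{4.3}$$
Inverting a nonlinearity entrywise in this way is a device of Krivine (1979).

Put $X_s=\frac12\sin W_s+U_s\in[-1,1]$. Given everything so far, let the $Y_s\in\{-1,1\}$ be independent with means $X_s$. Finally, with another independent i.i.d. standard normal field $\{e_s\}$, define
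$$Z_s=e_s+Y_{s-h}\,e_{s-h}.\tag{4.4}$$
We write $r(u)=\mathbb EY_0Y_u$ and $S_R=|R|^{-1/2}\sum_{s\in R}Y_s$.

## 5. Concluding Remarks

Assumption 3 of BNB cannot simply be deleted, whichever procedure is used. If it is replaced by cumulant summability, the order needed is exactly eight.

The result concerns what the assumptions can guarantee and does not predict behavior at ordinary sample sizes. The field depends on the estimator, the sizes $N_k$ may be very sparse, and our $\eta_d$ is small. The best constant relating the shortfall to its probability remains open.

## Appendix

The proofs use four lemmas, which are proved in the Supplementary Material. We write $\|\cdot\|_F$ for the Frobenius norm and $o_1(1)$ for a term that tends to zero in $L^1$.

**Lemma 1.** *Under Assumption 1:*

*(i) $\mathrm{Var}(Z^\top QZ)\le C\|Q\|_F^2$ for every finite symmetric matrix $Q$, where $C$ depends only on the field;*

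*(ii) if $H_n^J$ is the centered version of $n^{-1/2}\sum_{s,t\in\mathcal D_n,\,|s-t|_\infty\le J}c(s-t)Z_sZ_t$, then*
$$\limsup_n\mathbb E(H_n-H_n^J)^2\le C\sum_{|u|_\infty>J}c(u)^2;$$

*(iii) $\mathrm{Var}\,H_n$ converges to the absolutely convergent sum*
$$\sigma^2=\sum_{u,u',t}c(u)c(u')\,\mathrm{Cov}(Z_0Z_u,Z_tZ_{t+u'}).$$

**Lemma 2.** *Let $\nu$ be $\mu$ plus the counting measure of $\mathcal P$. There is $C=C(d)$ such that, for every realization of $\mathcal P$, all $\alpha\in\ell^2(\mathbb Z^d)$, all sites $s,t$ and all $\ell\ge1$:*

*(i) $\int\|\sum_s\alpha_sw_g(s)\|^2d\nu\le C\|\alpha\|^2$;*

*(ii) $\int_{\{\underline\lambda\ge1,\ \overline\lambda\ge\ell\}}\big(|\lambda|^{1/4}\|w_g(s)\|+\|w_g(s)\|\|w_g(t)\|\big)d\nu\le C\ell^{-1/4}$;*

*(iii) $\int_{\{\underline\lambda\ge\ell\}}\Theta_g(s,t)\,d\mu$ is at most $C\ell^{-d}$ in absolute value, and it vanishes if $|s-t|_\infty>4\ell+1$.*

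**Lemma 3.** *For any regime $m$:*

*(i) $Y$ is a factor of i.i.d., $-Y$ has the same law as $Y$, and for $u\ne0$,*
$$r(u)=\frac\eta{\chi_1}\int\{KP(m(g)=2)-P(m(g)=1)\}\,\Theta_g(0,u)\,d\mu ;$$

*(ii) let $\phi_0(v)=e^{-v^2/2}$, $\phi_1(v)=e^{-(1-\eta)v^2/2}$ and $\phi_2=(\phi_0-p\phi_1)/(1-p)$. As all sides of $R$ tend to infinity, for each $v$ and $j=0,1,2$,*
$$\{\mathbb E(e^{\iota vS_R}\mid\mathcal M)-\phi_j(v)\}\,1\{m\equiv j\text{ on }g_R\Omega\}=o_1(1).$$

**Lemma 4.** *Suppose that $r$ has finite support. Then (4.4) is a white noise and a factor of i.i.d., has all moments finite, and satisfies Assumptions 1 and 4. For every $\psi$, we have $\sigma^2(\psi)=\sigma_*^2+4c(h)^2\sum_ur(u)$, where*
$$\sigma_*^2=8\sum_uc(u)^2+4\sum_u\{c(u)^2+c(u+h)c(u-h)\}r(u).$$
*With $R=\mathcal D_n\cap(\mathcal D_n-h)$,*
$$\mathbb E(e^{\iota vH_n(\psi)}\mid Y,\mathcal M)=\exp\{2\iota v\,c(h)S_R-v^2\sigma_*^2/2\}+o_1(1).\tag{A.1}$$
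*In particular, Assumption 2 holds if $S_R\xrightarrow{D}\mathcal N(0,\sum_ur(u))$ along all growing rectangles.*

### Proof of Theorem 3.1

**Step 1: the regime.** Stage $k\ge1$ has integer parameters $\ell_k,N_k,L_k$. They are chosen in Step 4, subject to
$$\ell_1\ge\lambda_0,\qquad N_k\ge4^k\ell_k,\qquad L_k\ge N_k+|h|_\infty,\qquad\ell_{k+1}>8^kL_k.\tag{A.2}$$

For each stage and each site, draw three variables, all independently:

- a uniform priority in $[0,1]$;
- a type, equal to $1$ or $2$ with probabilities $p$ and $1-p$;
- a shift, uniform on $\{0,\dots,k-1\}$.

The stage-$k$ *label* of $x\in\mathbb R^d$ is the type and shift of the site of highest priority within sup-distance $4^kL_k$ of $\lceil x\rceil$. The label is constant on a cube if the top site in the union of the relevant neighborhoods lies in their intersection. Hence
$$P\{\text{the label is not constant on a given cube of side }10\cdot2^kL_k\}=O(2^{-k}).\tag{A.3}$$

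If $x$ has stage-$k$ label $(j,\tau)$, set $m(x,\lambda)=j$ whenever
$$2^\tau\ell_k\le\underline\lambda\le2^\tau4^{-k}N_k\quad\text{and}\quad\overline\lambda\le2^\tau L_k.\tag{A.4}$$
Set $m=0$ where no stage applies. Stage $k$ involves only $\lambda\in[\ell_k,2^kL_k]^d$, so the stages do not overlap. For every $g$,
$$P(m(g)=1)=K\,P(m(g)=2).\tag{A.5}$$

**Step 2: properties that hold for all parameter choices.** By (A.5) and Lemma 3(i), $r(u)=0$ for $u\ne0$. Odd moments of $Y$ vanish by symmetry, so any three of the signs $Y_s$ are independent.

Given $Y$, the field $Z$ is centered Gaussian with covariances affine in $Y$. By Isserlis' formula, its conditional moments of order at most seven are polynomials of degree at most three in $Y$. Their expectations are unchanged if $Y$ is replaced by i.i.d. signs, and that replacement makes (4.4) finitely dependent. With Lemma 4, this proves (a) and $\sigma^2(\psi)=\sigma_0^2$.

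For Assumption 2, let all sides $n_i$ of $R$ tend to infinity. The set $g_R\Omega$ has spatial sides $n_i$ and scales $\lambda_i\in[n_i/4,n_i/2]$. By (A.2) it meets the scale range of at most one stage. If it meets none, then $m\equiv0$ there.

If it meets stage $k$, then $n_i\le2^{k+2}L_k$ for all $i$, and so $k\to\infty$. By (A.3) the label is constant on it with probability $1-O(2^{-k})$. Each of the three thresholds in (A.4) cuts $g_R\Omega$ for at most two values of $\tau$. Hence $m$ is constant on $g_R\Omega$ with probability $1-O(1/k)$.

In either case, (A.5) gives
$$P(m\equiv1\text{ on }g_R\Omega)=K\,P(m\equiv2\text{ on }g_R\Omega)+o(1).$$
Since $K\phi_1+\phi_2=(K+1)\phi_0$, Lemma 3(ii) yields $S_R\xrightarrow{D}\mathcal N(0,1)$. Lemma 4 now shows that $Z\in\mathcal C_7$.

**Step 3: finitely dependent decoys.** Suppose the stages before $k$ are fixed, and let $\ell\ge\lambda_0$ exceed all their scales. Let $m^\ell$ consist of those stages together with the value $1$ on all of $\{\underline\lambda\ge\ell\}$. Let $Z^\ell$ be the resulting field.

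By Lemma 2(iii), the new contribution to $A$ is a deterministic matrix of finite range. The earlier stages involve bounded scales. Hence $V$ has finite range, and each $V_{st}$ and $U_s$ depends only on stage variables and marked Poisson points within a bounded spatial distance of $s$. Given $(V,U)$, the restrictions of $Y$ to two sufficiently separated sets are independent, and their conditional laws depend on independent inputs. Thus $Z^\ell$ is finitely dependent.

The earlier stages satisfy (A.5). By Lemma 3(i), for $u\ne0$,
$$r(u)=-\frac\eta{\chi_1}\int_{\{\underline\lambda\ge\ell\}}\Theta_g(0,u)\,d\mu=O(\ell^{-d})$$
uniformly in $u$. If all sides of $R$ are at least $4\ell$, then $m^\ell\equiv1$ on $g_R\Omega$ and
$$\mathrm{Var}\,S_R=1-\frac{\eta}{\chi_1}\int\chi\,d\mu=1-\eta .$$
Hence $\sum_ur(u)=1-\eta$, and Lemma 3(ii) gives $S_R\xrightarrow{D}\mathcal N(0,1-\eta)$. By Lemma 4,
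$$Z^\ell\in\mathcal F,\qquad\text{with limit variance }\ \sigma_0^2-\Delta+O(\ell^{-d}).\tag{A.6}$$

**Step 4: choice of parameters.** We choose $\ell_k$, $N_k$ and $L_k$ in this order, respecting (A.2). Let
$$B_{k,N}=\{|T_{[N]}-(\sigma_0^2-\Delta)|>1/k\}.$$

*Choice of $\ell_k$.* Make the error in (A.6) smaller than $1/(2k)$ for all $\ell\ge\ell_k$. For $0\le\tau<k$, let $P_\tau$ be the law of $Z^{2^\tau\ell_k}$ on the cube of side $N$. Consistency on $\mathcal F$ gives $P_\tau(B_{k,N})\to0$ as $N\to\infty$.

*Choice of $N_k$.* Obtain the regime $m^{\tau,N}$ from $m^{2^\tau\ell_k}$ by resetting it to $0$ on $\{\underline\lambda>2^\tau4^{-k}N\}$. Let $P'_\tau$ be the corresponding law on the cube. This change leaves $U$ intact. By Lemma 2(iii), it alters each entry of $A$, and hence of $V$, by at most $C(4^k/N)^d$.

The sample uses $W$ at only $N^d$ sites. On those sites the two covariance matrices have spectra in $[1/2,3/2]$ and differ by at most $C4^{kd}$ in Frobenius norm. The Kullback–Leibler divergence between the two conditional Gaussian laws is therefore at most $C4^{2kd}$. By the chain rule and data processing, the same bound holds for $\mathrm{KL}(P'_\tau\|P_\tau)$, uniformly in $N$. Consequently,
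$$P'_\tau(B_{k,N})\le\frac{\mathrm{KL}(P'_\tau\|P_\tau)+\log2}{\log\{1/P_\tau(B_{k,N})\}}\longrightarrow0 .$$
Choose $N_k$ so that $P'_\tau(B_{k,N_k})\le2^{-k}$ for every $\tau<k$.

*Choice of $L_k$.* Let $E_{k,\tau}$ be the event that the stage-$k$ label equals $(1,\tau)$ throughout $\{|x|_\infty\le5\cdot2^kL_k\}$, and let $E_k=\bigcup_\tau E_{k,\tau}$. The sample on the cube of side $N_k$ uses $Y$ only on $\Lambda=\{1,\dots,N_k\}^d-h$.

On $E_{k,\tau}$, the regimes $m$ and $m^{\tau,N_k}$ agree at every $g$ such that $\overline\lambda\le L_k$ and $w_g$ does not vanish identically on $\Lambda$. By Lemma 2(ii), their values of $V$ and $U$ on $\Lambda$ differ entrywise by $O(L_k^{-1/4})$. This bound holds whatever the later stages are.

The conditional law of $(Y_s)_{s\in\Lambda}$ is a continuous function of these finitely many entries, which range over a compact set. It is therefore uniformly continuous in total variation. Also, the construction from $m^{\tau,N_k}$ is independent of $E_{k,\tau}$. So for $L_k$ large enough,
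$$P(B_{k,N_k}\mid E_{k,\tau})\le P'_\tau(B_{k,N_k})+2^{-k}\le2^{1-k}\qquad(0\le\tau<k).\tag{A.7}$$

**Step 5: conclusion.** By (A.3), $P(E_k)\to p$, and (A.7) gives the first claim of (b). The $E_k$ are independent, so almost surely infinitely many of them occur. By (A.7), almost surely only finitely many of the events $E_k\cap B_{k,N_k}$ occur. This gives the second claim.

For (c), let $R$ be the rectangle in (A.1) for the cube of side $N_k$. For large $k$, the scales in $g_R\Omega$ lie in $[N_k/8,N_k/2]^d$, where $m\equiv0$ by (A.2) and (A.4). Since $E_k\in\mathcal M$ and $P(E_k)\to p$, Lemma 3(ii) gives $S_R\xrightarrow{D}\mathcal N(0,1)$ conditionally on $E_k$. Now (A.1) gives (c). ∎

### Proof of Corollary 3.2

An estimator consistent on $\mathcal C_7$ is consistent on $\mathcal F$, so Theorem 3.1 produces a field in $\mathcal C_7$ on which it fails. If $\widehat F_n$ were consistent on $\mathcal C_7$, the square of its $\Phi(1)$-quantile would be consistent for $\sigma^2$ there. ∎

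### Proof of Theorem 3.3

(a) Truncate the sum in Lemma 1(iii) to $|u|_\infty,|u'|_\infty,|t|_\infty\le J=\lfloor\log\min_in_i\rfloor$. Replace each second and fourth moment by its sample average over base sites farther than $2J$ from the boundary.

The covariance of two products of at most four variables is a sum of a bounded number of products of cumulants of order at most eight. Each such product contains a cumulant that involves both groups of variables. Sum that cumulant over the displacement between the groups, and bound the others by constants. This shows that every sample moment has variance $O(1/n)$, uniformly in the lags.

The total estimation error is thus $O(J^{3d}n^{-1/2})=o(1)$ in $L^1$. The truncation error vanishes by absolute convergence.

(b) Let $H^B=b^{1/2}(\widehat M^B-\mathbb E\widehat M^B)$, and let $\overline H$ be its average over the $n'\sim n$ blocks. Each $\widehat M^B$ is a quadratic form whose matrix has norm at most $\|\psi\|_\infty/b$, and each site lies in at most $b$ blocks. The matrix of $\widetilde M$ therefore has norm at most $\|\psi\|_\infty/n'$. By Lemma 1(i), $\mathbb E\overline H^2=O(b/n)$.

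Hence $\widehat\phi_n$ differs by $o_1(1)$ from the average of $\cos H^B$. Assumption 2 gives $\mathbb E\widehat\phi_n\to e^{-\sigma^2/2}$. Markov's inequality for $1+\widehat\phi_n\ge0$ yields
$$\limsup_nP(T^\dagger_n\le\sigma^2-x)\le\frac{1+e^{-\sigma^2/2}}{1+e^{-(\sigma^2-x)/2}}\le1-\tfrac14e^{-\sigma^2/2}x .$$

For consistency, take $J_n\to\infty$ with $J_nb_1/n_1\to0$. All but a vanishing fraction of block pairs are displaced by at least $J_nb_1$ in the first coordinate. Under Assumption 3, $\mathrm{Cov}(\cos H^B,\cos H^{B'})\to0$ uniformly over those pairs. Thus $\widehat\phi_n\xrightarrow{P}e^{-\sigma^2/2}$. ∎

# Supplementary Material

## S1. Proofs of Technical Lemmas

### S1.1 Proof of Lemma 1

We have
$$\mathrm{Cov}(Z_sZ_t,Z_{s'}Z_{t'})=\gamma(s-s')\gamma(t-t')+\gamma(s-t')\gamma(t-s')+\mathrm{cum}(Z_s,Z_t,Z_{s'},Z_{t'}).$$
As a symmetric matrix indexed by pairs of sites, this has bounded absolute row sums. That proves (i).

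Next, $\widehat M_n=n^{-1}Z^\top Q_nZ$, where $Q_n(s,t)=c_n(s-t)$ and $c_n(u)=n^{-1}\sum_\omega\psi(\omega)\cos(u^\top\omega)$. This matrix is circulant, and $\|Q_n\|\le\|\psi\|_\infty$. Convergence of Riemann sums and Parseval's identity give $c_n(u)\to c(u)$ and $n^{-1}\|Q_n\|_F^2\to\sum_uc(u)^2$.

Let $Q^J(s,t)=c(s-t)1\{|s-t|_\infty\le J\}$ on $\mathcal D_n$. Expanding the square gives
$$n^{-1}\|Q_n-Q^J\|_F^2\to\sum_{|u|_\infty>J}c(u)^2,$$
so (ii) follows from (i).

The matrix $\sum_t|\mathrm{Cov}(Z_0Z_u,Z_tZ_{t+u'})|$, indexed by $u$ and $u'$, also has bounded row and column sums. Since $c\in\ell^2$, the sum in (iii) converges absolutely. By dominated convergence, $\mathrm{Var}\,H_n^J$ tends to its part with $|u|_\infty,|u'|_\infty\le J$. Let $J\to\infty$ and use (ii). ∎

### S1.2 Proof of Lemma 2

(i) This is the standard Bessel bound for separated wavelet families. Extend $\alpha$ to a function on $\mathbb R^d$ that is constant on unit cells. Let $\Xi$ be any tensor product of smooth, compactly supported functions $\Xi_i$ of integral zero, and put $F(g)=\langle\Xi_g,\alpha\rangle$. By Plancherel's theorem,
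$$\int F^2d\mu=(2\pi)^{-d}\int|\widehat\alpha(\omega)|^2\prod_i\Big(\int_0^\infty|\widehat\Xi_i(\lambda_i\omega_i)|^2\frac{d\lambda_i}{\lambda_i}\Big)d\omega\le C_\Xi\|\alpha\|^2 .\tag{S.1}$$
This handles $\mu$.

The vector fields $\lambda_i\partial_{x_i}$ and $\lambda_i\partial_{\lambda_i}$ are left-invariant and span every tangent space. Applying them to $F$ replaces $\Xi_i$ by $-\Xi_i'$ and by $-\Xi_i/2-y\Xi_i'$, respectively. Both replacements again have integral zero, so (S.1) applies to all derivatives of $F$ along these fields.

Apply the Sobolev inequality on the ball of radius $1/2$ about $g$. It bounds $F(g)^2$ by a constant times the sum of the $\mu$-integrals, over that ball, of the squared derivatives of order at most $d+1$. By invariance the constant does not depend on $g$. These balls are disjoint for $g\in\mathcal P$, and summing over them proves (i).

(ii) For $\underline\lambda\ge1$,
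$$\|w_g(s)\|\le C|\lambda|^{-1/2}\,1\{|x_i-s_i|\le4\lambda_i\text{ for all }i\}.\tag{S.2}$$
Fix integers $j_i\ge0$. The points $g$ with $2^{j_i}\le\lambda_i<2^{j_i+1}$ and $|x_i-s_i|\le4\lambda_i$ for all $i$ lie in a left translate of one compact set. They therefore have $\nu$-measure at most $C$, and they contribute at most $C2^{-\sum_ij_i/4}$. Sum over all $j$ with $2^{\max_ij_i+1}\ge\ell$.

(iii) By (S.2), the integral is at most $C\prod_i\int_\ell^\infty\lambda_i^{-2}d\lambda_i=C\ell^{-d}$ in absolute value.

The integral of $w^1_g(s)w^2_g(t)$ factors over the coordinates, so for the support claim it suffices to take $d=1$. The function $F_{12}(y)=\int F_1(x)F_2(x+y)\,dx$ is supported in $[2,4]$. With $I(y)=\int_\ell^\infty F_{12}(y/\lambda)\,d\lambda$, direct integration gives
$$\int_{\{\lambda\ge\ell\}}w^1_g(s)w^2_g(t)\,d\mu=2I(t-s)-I(t-s+1)-I(t-s-1).$$
Now $I(y)=0$ for $y\le2\ell$, and $I(y)=y\int F_{12}(x)x^{-2}dx$ is linear for $y\ge4\ell$. The second difference thus vanishes for $|t-s|>4\ell+1$. ∎

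### S1.3 Proof of Lemma 3

(i) Group the marked Poisson points by $\lceil x\rceil$, and generate $Y$ from $X$ using i.i.d. uniform variables. Every object in Section 4.3 is then an equivariant function of an i.i.d. field. Changing the signs of $\zeta$ and of all the $\xi_g$ preserves their law and sends $X$ to $-X$. Hence $Y$ is symmetric.

Write $\mathcal E=\sigma(\mathcal M,\mathcal P)$. Given $\mathcal E$, the fields $\sin W$ and $U$ are independent and centered. Since $\varepsilon^2\kappa=K\eta$,
$$\mathbb E(U_sU_t\mid\mathcal E)=\sum_{g\in\mathcal P_2}\Big\{\varepsilon^2w_g(s)^\top w_g(t)+\frac{K\eta}{\beta\chi_1}\Theta_g(s,t)\Big\}.\tag{S.3}$$
Adding (4.3) gives, for $s\ne t$,
$$\mathbb E(Y_sY_t\mid\mathcal E)=\frac{K\eta}{\beta\chi_1}\sum_{g\in\mathcal P_2}\Theta_g(s,t)-\frac\eta{\chi_1}\int_{\{m=1\}}\Theta_g(s,t)\,d\mu .$$
Take expectations, using that $\mathcal P$ is independent of $m$ and has intensity $\beta\mu$. Lemma 2(ii) justifies the interchanges.

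(ii) Split $S_R=S'+S''+S'''$ into the normalized sums of $Y_s-X_s$, of $\frac12\sin W_s$, and of $U_s$. Put $\varsigma=\frac14\mathbb E\sin^2W_0=(1-e^{-2})/8$ and
$$A_R=\frac1{|R|}\sum_{s,t\in R}A_{st}=\varepsilon^2\sum_{g\in\mathcal P_2}\|a_R(g)\|^2+\eta\,\delta_R,\qquad\delta_R=\frac1{\chi_1}\int_{\{m=1\}}\chi(g_R^{-1}g)\,d\mu .$$
By (S.3) and $\Theta_g(s,s)=0$, we have $\mathbb EX_0^2=\varsigma+\mathbb EA_{00}$.

*The term $S'$.* Given $\mathcal E$ and $(W,U)$, its summands are independent, centered and bounded. By the mean ergodic theorem, their average variance tends in $L^1$ to $1-\varsigma-\mathbb EA_{00}$. The conditional characteristic function of $S'$ is therefore
$$\exp\{-v^2(1-\varsigma-\mathbb EA_{00})/2\}+o_1(1).$$

*The term $S''$.* By (4.3), its variance given $\mathcal E$ is
$$\varsigma+|R|^{-1}\sum_{s\in R}A_{ss}-A_R=\varsigma+\mathbb EA_{00}-A_R+o_1(1).$$
The left side is at least $\varsigma-1/50>0$.

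We use Chatterjee (2009, Theorem 2.2). Let $W\sim\mathcal N(0,V)$ be finite-dimensional and let $F$ be $C^2$, with $F(W)$ having a finite fourth moment. The total variation distance from $F(W)$ to the normal law with the same mean and variance is at most
$$2\sqrt5\,\|V\|^{3/2}\big(\mathbb E\|\nabla F\|^4\,\mathbb E\|\nabla^2F\|^4\big)^{1/4}\big/\mathrm{Var}\,F(W).$$
Here $\|V\|\le3/2$, $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le|R|^{-1/2}$. The characteristic function of $S''$ given $\mathcal E$ is therefore
$$\exp\{-v^2(\varsigma+\mathbb EA_{00}-A_R)/2\}+o_1(1).$$

*The term $S'''$.* It equals $\varepsilon\sum_{g\in\mathcal P_2}\widetilde\xi_g^{\top}a_R(g)$, and $\sum_{g\in\mathcal P}\|a_R(g)\|^2\le C$ by Lemma 2(i). We claim that replacing $\widetilde\xi_g$ by $\xi_g$ changes it by $o(1)$ in $L^2$.

Fix $\ell$. The points with $|\lambda|>\ell$ contribute at most $C\sup_{|\lambda|>\ell}\mathbb E\|\widetilde\xi_g-\xi_g\|^2$ to the mean squared error. The other points have $1\le\lambda_i\le\ell$ for all $i$. Each factor of $\Psi$ has integral zero, so for these points $a_R(g)=0$ unless $x$ is within sup-distance $3\ell$ of a corner of $\prod_i(j_i,j_i+n_i]$. There are $O_\ell(1)$ such points, and each has $\|a_R(g)\|^2=O_\ell(1/|R|)$. Letting $R$ and then $\ell$ grow proves the claim.

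After the replacement, the characteristic function given $\mathcal E$ is
$$\prod_{g\in\mathcal P_2}e^{-\varepsilon^2v^2\|a_R(g)\|^2/2}\{1+G(\varepsilon v\,a_R(g))\}.$$
By (4.1), $G(\varepsilon v\,a_R(g))$ vanishes unless $g\in g_R\Omega$, and that set contains at most one point of $\mathcal P$. The product of the factors in braces is thus $1+\sum_{g\in\mathcal P_2}G(\varepsilon v\,a_R(g))$.

*Combining the terms.* The limit found for $S'$ is deterministic, and $S''$ and $S'''$ are independent given $\mathcal E$. We may therefore multiply the three characteristic functions. The sums $\varepsilon^2\sum\|a_R(g)\|^2$ cancel, which leaves
$$\mathbb E(e^{\iota vS_R}\mid\mathcal E)=e^{-(1-\eta\delta_R)v^2/2}\Big\{1+\sum_{g\in\mathcal P_2}G(\varepsilon v\,a_R(g))\Big\}+o_1(1).$$

If $m\equiv0$ or $m\equiv1$ on $g_R\Omega$, the sum vanishes and $\delta_R$ equals $0$ or $1$. This gives $\phi_0$ and $\phi_1$. If $m\equiv2$ there, then $\delta_R=0$. Averaging over $\mathcal P$ with (4.2) then gives
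$$e^{-v^2/2}\{1-K(e^{\eta v^2/2}-1)\}=\phi_2(v).\qquad∎$$

### S1.4 Proof of Lemma 4

Given $Y$ and $\mathcal M$, the field $Z$ is centered Gaussian with covariance
$$\Sigma_Y(s,t)=2\cdot1\{s=t\}+Y_s1\{t=s+h\}+Y_t1\{s=t+h\}.$$
This formula also holds for $h=0$, and $\|\Sigma_Y\|\le4$. Hence $Z$ is a white noise of variance $2$ with all moments finite. It is a factor of i.i.d. because $Y$ is.

Its fourth cumulant is the sum, over the three pairings, of terms $\mathrm{Cov}\{\Sigma_Y(s_1,s_2),\Sigma_Y(s_3,s_4)\}$. These have finite range because $r$ does, so Assumption 1 holds.

*Assumption 4.* Let $\widehat Z=n^{-1/2}\sum_sZ_se^{-\iota s^\top\omega}$ on a translate of $\mathcal D_n$, at the Fourier frequency in question. With $t$ ranging over the corresponding translate of $R$,
$$\mathbb E(|\widehat Z|^2\mid Y)=2+\frac{2\cos(h^\top\omega)}n\sum_tY_t,$$
$$\mathbb E(\widehat Z^2\mid Y)=\frac2n\sum_se^{-2\iota s^\top\omega}+\frac2n\sum_tY_te^{-\iota(2t+h)^\top\omega}.$$
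The sum over $s$ is zero once $0<|\omega_1|<\pi$. The averages involving $Y$ have mean zero and variance $O(1/n)$. So the conditional law of $\widehat Z$ converges in probability to the circular complex normal law with variance $2$. Distant translates are eventually independent given $Y$, and Assumption 4 follows.

*The variance and (A.1).* By Lemma 1(ii), and continuity of the stated formulas in $c\in\ell^2$, it suffices to treat $H_n^J$ with $J\ge|h|_\infty$. We may thus assume that $c$ has finite support and write $Q=Q^J$.

The conditional mean of $H_n^J$ is
$$2c(h)n^{-1/2}\sum_{t\in R}Y_t=2c(h)S_R+o_1(1).$$
Conditionally, the remainder is $n^{-1/2}$ times a sum of $n$ independent centered $\chi^2(1)$ variables, with weights bounded by $4\|Q\|$. Its conditional characteristic function is therefore
$$\exp\{-v^2n^{-1}\operatorname{tr}(Q\Sigma_YQ\Sigma_Y)\}+O(n^{-1/2}).$$
Expanding the trace gives
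$$\operatorname{tr}(Q\Sigma_YQ\Sigma_Y)=4\operatorname{tr}Q^2+8\sum_{t\in R}Q^2(t,t+h)Y_t+2\sum_{t,t'\in R}\{c(u)^2+c(u+h)c(u-h)\}Y_tY_{t'},$$
where $u=t-t'$. Only finitely many lags $u$ occur. By the mean ergodic theorem, $n^{-1}$ times this trace converges in $L^1$ to $\sigma_*^2/2$, which proves (A.1).

Finally, the law of total variance and $\mathrm{Var}\,S_R\to\sum_ur(u)$ give the formula for $\sigma^2(\psi)$. ∎
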